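# Finite Sample Domination of the Hill and Weissman Estimators by Reduced Bias Estimators under Shape Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced bias estimators are meant to improve on the Hill estimator at every level $k$, but the known comparisons are asymptotic and hold for one distribution at a time. We prove an exact comparison. Let the observations be independent copies of a positive $X$ with tail index $\gamma$, with $\mathbb E|\ln X|^4<\infty$, and with a density $f$ such that $x^{1+1/\gamma}f(x)$ is nondecreasing. We turn any tail index estimator into one whose mean squared error is strictly smaller than that of the Hill estimator, for every sample size $n$, every $k$ and every such distribution. Under a second order condition with $\rho<0$ and rate $A$, the gain persists asymptotically when $\sqrt k\,A(n/k)$ is bounded. When $\sqrt k\,A(n/k)\to\infty$ and the initial estimator removes the dominant bias, that estimator is left unchanged with probability tending to one, and the ratio of the mean squared errors tends to zero. No dominating estimator achieves a vanishing ratio at lower levels. If domination is required without a shape constraint, no first order gain is possible. For distributions with increasing generalized failure rate, we also obtain reduced bias quantile estimators that dominate the Weissman estimator on the logarithmic scale, for all $k\ge30$ and all exceedance probabilities $p\le 1/(2n)$.

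*AMS subject classification:* Primary 62G32, 62C15; Secondary 62G30.

*Keywords and phrases:* Heavy tails, high quantiles, bias reduction, inadmissibility.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent copies of a positive random variable $X$ with continuous distribution function (d.f.) $F$, and put $U(t)=F^{\leftarrow}(1-1/t)$. The tail of $F$ is heavy, with tail index $\gamma>0$, if $U$ is regularly varying with index $\gamma$. We assume this throughout. We also assume $\mathbb E|\ln X|^4<\infty$, which only restricts $F$ near zero.

Write $X_{1,n}\le\dots\le X_{n,n}$ for the order statistics and $Z_i=i(\ln X_{n-i+1,n}-\ln X_{n-i,n})$ for the scaled log-spacings. The classical estimators of $\gamma$ and of a high quantile $\chi_p=U(1/p)$ are those of Hill (1975) and Weissman (1978):

$$H_k=\frac1k\sum_{i=1}^kZ_i,\qquad \widehat\chi_{p,k}=X_{n-k,n}\left(\frac{k+1}{(n+1)p}\right)^{H_k},\qquad 1\le k<n. \tag{1.1}$$

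Both can be badly biased. Early corrections, such as those of Beirlant *et al.* (1999) and Feuerverger and Hall (1999), paid for a smaller bias with a larger variance. Caeiro *et al.* (2005) and Beirlant *et al.* (2008) avoided this cost by estimating the second order parameters at a higher level. The latter paper, our starting point, aims at a mean squared error (MSE) below that of (1.1) for all $k$, both for $\gamma$ and for $\chi_p$.

In these papers, and in recent ones such as Henriques-Rodrigues *et al.* (2026), the theoretical comparison is between limit laws at a fixed $F$. It gives no guarantee at any given sample size. The non-asymptotic bounds of Boucheron and Thomas (2015) and Carpentier and Kim (2015) hold up to multiplicative factors, and the uniform results of Zhou (2026) concern asymptotic coverage. None of these results says whether bias can be removed with a guarantee of never doing worse than (1.1).

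We show that it can. The guarantee holds over nonparametric classes, described in section 2, that contain the Fréchet, Burr, generalized Pareto and absolute Student models. It requires no second order condition. In section 3 we give an explicit modification of an arbitrary tail index estimator that dominates $H_k$ for all $n$ and $k$. We then show that it preserves a successful bias correction when the bias of $H_k$ outgrows its standard deviation. Section 4 treats high quantiles, for $k\ge30$ and $np\le1/2$. In section 5 we show that the usual reduced bias estimators do not have the guarantee, that some constraint on $F$ is needed, and that section 3 improves the order of the error at all levels where this is possible. Section 6 lists the limitations.

## 2 A brief description of the models

Put $Q(x)=\ln U(e^x)$ for $x>0$. We consider two classes of heavy-tailed d.f.'s.

- $F\in\mathcal P$ if $F$ has a density $f$ for which $x^{1+1/\gamma}f(x)$ is nondecreasing on $(0,\infty)$, where $\gamma$ is the tail index of $F$.
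- $F\in\mathcal C$ if $Q$ is concave. Equivalently, $\ln X$ has increasing failure rate, or $X$ has increasing generalized failure rate.

Subject to the moment assumption, $\mathcal P$ contains every product of a strict Pareto variable and an independent positive factor with a finite moment of order $1/\gamma$. If $\ln X$ has a log-concave density, then $F\in\mathcal P\cap\mathcal C$. This is the case for the Fréchet, Burr and absolute Student models, for which $x^{1+1/\gamma}f(x)$ is proportional to

$$\exp(-x^{-1/\gamma}),\qquad (1+x^{\rho/\gamma})^{1/\rho-1},\qquad (1+\nu x^{-2})^{-(\nu+1)/2},$$

respectively. The generalized Pareto model is a rescaled Burr model. Both classes are closed under conditioning on $X>u$, as happens with reinsurance claims above a retention.

In both classes $Q(x)-\gamma x$ is nondecreasing. In $\mathcal P$ the reason is that the failure rate of $\ln X$ is at most $1/\gamma$. In $\mathcal C$ the reason is that $Q'$ decreases to $\gamma$.

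### 2.1 Exact properties of the log-spacings

Let $E,E_1,\dots,E_n$ be independent standard exponential variables, and put $\bar E_j=(E_1+\dots+E_j)/j$. By Rényi's representation we may take

$$\ln X_{n-j,n}=Q(\tau_j),\qquad \tau_j=\sum_{i=j+1}^n\frac{E_i}{i},\qquad 0\le j<n.$$

Here $e^{-\tau_j}$ is Beta$(j+1,n-j)$, and $Z_{k+1},\dots,Z_{n-1}$ are independent of $E_1,\dots,E_k$. In both classes,

$$H_j\ge\gamma\bar E_j. \tag{2.1}$$

We shall also use the fact that a variable with a log-concave density exceeds its mean with probability at least $1/e$ (Lovász and Vempala, 2007).

The next lemma is a one-sided version of the gamma identity of Hudson (1978) and Berger (1980). It holds although the $Z_i$ need be neither independent nor exponential. Put $S_m=Z_1+\dots+Z_m$.

**Lemma 2.1.** *Let $F\in\mathcal P$ and $1\le m<n$. Let $\psi$ be a nonnegative, nondecreasing Lipschitz function on $(0,\infty)$, which may depend measurably on $(Z_1/S_m,\dots,Z_m/S_m,Z_{m+1},\dots,Z_{n-1})$. Then*

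$$\gamma\,\mathbb E\big[m\psi(S_m)+S_m\psi'(S_m)\big]\le\mathbb E\big[S_m\psi(S_m)\big].$$

*Proof.* The density of $\ln X$ is $e^{-y/\gamma}g(y)$, with $g$ nondecreasing on $\mathbb R$. We have $\ln X_{n-j,n}=\ln X_{1,n}+\sum_{j<i<n}Z_i/i$, and the sum of all the log-observations is $n\ln X_{1,n}+S_{n-1}$. Integrating out $\ln X_{1,n}$, we find that $(Z_1,\dots,Z_{n-1})$ has a density $\Lambda(z)\exp(-\sum z_i/\gamma)$, with $\Lambda$ nondecreasing in each coordinate.

Given the variables on which $\psi$ depends, $S_m$ therefore has a density proportional to $s^{m-1}e^{-s/\gamma}$ times a nondecreasing function of $s$. That function is almost everywhere a positive mixture of indicators $1\{s>b\}$, $b\ge0$. For each $b$, integration by parts gives

$$\gamma\int_b^\infty (s^m\psi)'e^{-s/\gamma}ds=\int_b^\infty s^m\psi\, e^{-s/\gamma}ds-\gamma b^m\psi(b)e^{-b/\gamma}\le\int_b^\infty s^m\psi\, e^{-s/\gamma}ds.$$

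The integrands are nonnegative, so we may integrate over $b$ and over the conditioning variables. □

### 2.2 The second order framework

For the asymptotic statements only, we assume that for some $\rho<0$ and some function $A(t)\to0$ of eventually constant sign,

$$\lim_{t\to\infty}\frac{\ln U(tx)-\ln U(t)-\gamma\ln x}{A(t)}=\frac{x^\rho-1}{\rho},\qquad x>0. \tag{2.2}$$

The level $k=k_n$ is then intermediate, that is, $k\to\infty$ and $k/n\to0$. We write

$$A_n=A(n/k),\qquad b_n=\frac{A_n}{1-\rho},\qquad \lambda_n=\sqrt k\,A_n .$$

Since we compare actual mean squared errors, we need the usual expansion of $H_k$ in $L^2$.

**Lemma 2.2.** *Let $F\in\mathcal P\cup\mathcal C$ satisfy (2.2). Then $Q(x)=\gamma x+c-r(x)$, where $c$ is a constant, $r$ is positive and nonincreasing, and $r(\ln t)\sim A(t)/|\rho|$. For intermediate $k$,*

$$r(\tau_k)/A_n\to1/|\rho|\quad\text{and}\quad (H_k-\gamma\bar E_k)/b_n\to1\quad\text{in }L^2 .$$

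*In particular, $\mathrm{MSE}(H_k)\sim\gamma^2/k+b_n^2$.*

*Proof.* The form of $Q$ follows from Theorem B.2.2 of de Haan and Ferreira (2006) and the monotonicity of $Q(x)-\gamma x$. With $x_n=\ln(n/k)$ we have $\|\tau_k-x_n\|_2=O(k^{-1/2})$, which gives the first limit in probability.

Given $\tau_k$, the variable $H_k-\gamma\bar E_k$ is the mean of $k$ independent copies of $r(\tau_k)-r(\tau_k+E)\in[0,r(\tau_k)]$. Since $\mathbb E\,r(x+E)/r(x)\to1/(1-\rho)$ as $x\to\infty$, the second limit also holds in probability.

For uniform integrability it suffices that $\mathbb E\,r(\tau_k)^4=O(A_n^4)$. Fix an integer $a>|\rho|$. Potter's bounds give $r(x)\le Cr(x_n)(1+e^{a(x_n-x)})$ for $x\ge1$, and $\mathbb Ee^{-4a\tau_k}=O((k/n)^{4a})$. On $(0,1)$, the density of $\tau_k$ is at most $n\binom{n-1}{k}(1-e^{-1})^{n-1-k}$, which is exponentially small in $n$. As $\int_0^1r^4<\infty$ and $A_n\ge n^{-a}$ eventually, the bound follows. □

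## 3 Tail index estimators that dominate the Hill estimator

We begin with the truncation that Stein (1964) used for a normal variance. Related truncations are familiar for two ordered parameters; see Kushary and Cohen (1989) and Hamura and Kubokawa (2022).

**Proposition 3.1.** *Let $F\in\mathcal P$, $1\le m<n$ and $P_m=S_m/(m+1)$. Let $T$ be a square integrable function of $(Z_1,\dots,Z_m)$, homogeneous of degree one. Then*

$$\mathrm{MSE}\big(\min(T,P_m)\big)\le \mathrm{MSE}(T)-\mathbb E(T-P_m)_+^2 .$$

*Proof.* The variable $\varphi=(T-P_m)_+$ is $S_m$ times a nonnegative function of the $Z_i/S_m$. Lemma 2.1, with $\psi$ linear, gives $\gamma\mathbb E\varphi\le\mathbb E[P_m\varphi]$. The result follows from

$$(T-\gamma)^2-(T-\varphi-\gamma)^2=\varphi^2+2\varphi(P_m-\gamma).\qquad\square$$

The case $m=k$ shows that $kH_k/(k+1)$ dominates $H_k$, by an asymptotically negligible amount. With $m=2k$ the MSE under a strict Pareto model falls asymptotically by a quarter. But this second truncation is rarely active when the bias is large, which is when a bias correction is wanted.

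We therefore add a smooth shrinkage, whose gain decays only polynomially in the gap between $H_k$ and $H_{2k}$. That gain will pay for the risk of the bias correction.

### 3.1 The estimator

If $2k<n$, put $V=2H_{2k}-H_k$, the mean of $Z_{k+1},\dots,Z_{2k}$, and put $P=P_{2k}$. Otherwise put $V=P=\infty$. Define the nondecreasing function

$$q(h)=\frac1{\max\{5,\ 6+\sqrt k\,(1-h/V)\}},\qquad h\ge0 .$$

Write $q=q(H_k)$. Let $w=(6+\sqrt k)q$ if $q<1/5$, and $w=1$ if $q=1/5$. Set

$$H'_k=H_k\Big\{1-\frac q{\sqrt k}\Big(1+\frac wk\Big)\Big\},\qquad B_k=\min(H_k',P). \tag{3.1}$$

Next, with $j$ ranging over the integers $1,2,4,8,\dots$ not exceeding $k$, define an upper confidence bound for $\gamma$ by

$$G_k=\min_j H_j\exp\Big(\sqrt{2L_j/j}+L_j/j\Big),\qquad L_j=\ln\frac{40k^2}{j^2q(H_j)^2}. \tag{3.2}$$

Comparing Hill estimates across levels in this way goes back to Drees and Kaufmann (1998). Here the confidence level is tied, through $q$, to the gain available from (3.1).

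Finally, let $\Pi(x;b,g)$ be the point nearest to $x$ in the interval $[\,b-\tfrac32(b-g)_+,\ b\,]$. For an arbitrary real-valued statistic $M$, our estimator is

$$T_k=\Pi(M;B_k,G_k). \tag{3.3}$$

Restricting an estimator to a neighbourhood of a reliable one is in the spirit of Efron and Morris (1971). The particular interval is chosen so that, for all real $x$ and $\theta$,

$$\big(\Pi(x;b,g)-\theta\big)^2\le(b-\theta)^2+3(\theta-g)_+^2 . \tag{3.4}$$

By convexity it suffices to check (3.4) at the left endpoint, when $d=b-g>0$. There the excess over $(b-\theta)^2$ is $3d(\theta-g)-3d^2/4\le3(\theta-g)_+^2$.

### 3.2 Exact behavior

**Theorem 3.2.** *For every $F\in\mathcal P$, every $1\le k<n$ and every statistic $M$,*

$$\mathrm{MSE}(T_k)\le\mathrm{MSE}(H_k)-\frac{\mathbb E[H_k^2q^2]}{2k}<\mathrm{MSE}(H_k).$$

The statistic $M$ may depend on the whole sample and need not have any moments.

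*Proof.* Write $H=H_k$ and $s=\sqrt k$. By (3.4), it is enough to prove that

$$\mathrm{MSE}(B_k)\le\mathrm{MSE}(H)-\mathbb E[H^2q^2]/k, \tag{3.5}$$

$$3\,\mathbb E(\gamma-G_k)_+^2\le\mathbb E[H^2q^2]/(2k). \tag{3.6}$$

*Proof of (3.5).* For fixed $V$, the function $\psi(h)=hq(h)/s$ is nonnegative, nondecreasing and Lipschitz, and $\psi'(H)=qw/s$ almost surely. Hence

$$\varphi:=H-H_k'=\psi(H)+H\psi'(H)/k.$$

Lemma 2.1 with $m=k$ gives $\gamma\mathbb E\varphi\le\mathbb E[H\psi(H)]$. Consequently

$$\mathrm{MSE}(H)-\mathrm{MSE}(H_k')=\mathbb E[2\varphi(H-\gamma)-\varphi^2]\ge\mathbb E\big[2H^2\psi'(H)/k-\varphi^2\big].$$

If $2k<n$, Proposition 3.1 applies to $H_k'$ with $m=2k$. Otherwise $B_k=H_k'$. In both cases $\mathrm{MSE}(H)-\mathrm{MSE}(B_k)\ge\mathbb E[H^2\Delta]/k$, where

$$\Delta=\frac{2qw}{s}-q^2\Big(1+\frac wk\Big)^2+\frac{k\,(H_k'-P)_+^2}{H^2}.$$

We check that $\Delta\ge q^2$. If $q<1/5$, then $w/k\le7/(5s)$, and so

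$$\Delta\ge q^2\Big\{2+\frac{12}s-\Big(1+\frac7{5s}\Big)^2\Big\}\ge q^2 .$$

If $q=1/5$, then $V\le Hs/(s+1)$. In particular $2k<n$, and

$$H-P=\frac{(k+1)H-kV}{2k+1}\ge\frac{(s^2+s+1)H}{(s+1)(2s^2+1)}\ge\frac H{2s}.$$

With $y=(1+1/k)/5\le2/5$ we have $\varphi=Hy/s$. Thus

$$\Delta\ge\frac2{5s}-y^2+\Big(\frac12-y\Big)^2=\frac1{20}+\frac2{5s}-\frac1{5s^2}>\frac1{25}=q^2 .$$

*Proof of (3.6).* Put

$$L_j^*=\ln\frac{40k^2}{j^2q(\gamma)^2}>2,\qquad a_j=\sqrt{2L_j^*/j},\qquad c_j=e^{a_j+a_j^2/2}.$$

These quantities depend only on $V$, which is independent of $E_1,\dots,E_k$. The $j$-th term in (3.2) can be below $\gamma$ only if $H_j<\gamma$, and then $L_j\ge L_j^*$. By (2.1),

$$(\gamma-G_k)_+^2\le\gamma^2\sum_j(1-c_j\bar E_j)_+^2 .$$

We use the inequality $x_+^2\le4t^{-2}e^{tx-2}$ with $t=j(1-1/c_j)$. Since $c_j\ge1+a_j$ and $a_j\ge2/\sqrt j$, we have $t\ge2\sqrt j/3$. Since $1/c_j\ge1-a_j$,

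$$\mathbb E\big[e^{t(1-c_j\bar E_j)}\,\big|\,V\big]=\exp\{-j(\ln c_j-1+1/c_j)\}\le e^{-ja_j^2/2}=e^{-L_j^*}.$$

The admissible values of $j$ sum to less than $2k$. Therefore

$$3\,\mathbb E\big[(\gamma-G_k)_+^2\,\big|\,V\big]\le\frac{27\gamma^2}{e^2}\sum_j\frac{e^{-L_j^*}}{j}\le\frac{27\gamma^2q(\gamma)^2}{20e^2k}\le\frac{\gamma^2q(\gamma)^2}{2ek},$$

where the last step uses $2.7<e$. On the other hand, (2.1) and the monotonicity of $q(\cdot)$ give

$$\mathbb E[H^2q^2\mid V]\ge\mathbb P(\bar E_k\ge1)\,\gamma^2q(\gamma)^2\ge\gamma^2q(\gamma)^2/e .$$

This proves (3.6). □

### 3.3 Asymptotic behavior

**Theorem 3.3.** *Let $F\in\mathcal P$ satisfy (2.2), and let $k$ be intermediate.*

*(i) If $\lambda_n$ is bounded, then $\limsup\mathrm{MSE}(T_k)/\mathrm{MSE}(H_k)<1$, whatever $M$ is.*

*(ii) If $\lambda_n\to\infty$ and $M-\gamma=o_p(A_n)$, then $\mathbb P(T_k=M)\to1$ and $\mathrm{MSE}(T_k)/\mathrm{MSE}(H_k)\to0$.*

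*Proof.* (i) By Lemma 2.2, $H_k-\gamma$ and $V-\gamma$ are $O_p(k^{-1/2})$, so $1/q=O_p(1)$. Hence $\mathbb E[H_k^2q^2]$ is bounded away from zero, while $k\,\mathrm{MSE}(H_k)$ is bounded. Theorem 3.2 gives the result.

(ii) By Lemma 2.2, $(H_k'-\gamma)/b_n\to1$ and $(P-\gamma)/b_n\to2^{-\rho}>1$ in $L^2$. So $(B_k-\gamma)/b_n\to1$ in $L^2$.

Choose $\varepsilon>0$ with $(2\varepsilon)^{-\rho}<1/4$, and let $j$ be the power of two in $(\varepsilon k,2\varepsilon k]$. Then $H_j-\gamma\le b_n(1/4+o_p(1))$ and $1/q(H_j)=O_p(\lambda_n)$. It follows that

$$\sqrt{L_j/j}=O_p\big(\sqrt{(\ln\lambda_n)/k}\big)=o_p(b_n).$$

Thus $G_k-\gamma\le b_n(1/4+o_p(1))$. The left endpoint of the interval in (3.3) is at most $(3G_k-B_k)/2\le\gamma-b_n(1/8+o_p(1))$. The interval therefore contains $M$ with probability tending to one, and $(T_k-\gamma)/b_n\to0$ in probability.

By (3.6), $\mathbb E(\gamma-G_k)_+^2=O(1/k)=o(b_n^2)$. Hence (3.4) shows that $(T_k-\gamma)^2/b_n^2$ is uniformly integrable, and its mean tends to zero. □

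**Remark 3.4.** The estimators of Caeiro *et al.* (2005) and Beirlant *et al.* (2008) have the form

$$M=H_k-\widehat\beta\,(n/k)^{\widehat\rho}\,\widehat D,\qquad \widehat D\xrightarrow{p}\gamma/(1-\rho). \tag{3.7}$$

Their conditions are that $A(t)=\gamma\beta t^\rho$, that $\widehat\beta$ is consistent, and that $(\widehat\rho-\rho)\ln(n/k)=o_p(1)$. Then $M=H_k-b_n+o_p(A_n)$, so (ii) applies whenever $\lambda_n\to\infty$. In that range $T_k$ inherits any limit law of $M$. By passing to subsequences, the upper limit of the MSE ratio is below one for every intermediate $k$.

## 4 Quantile estimators that dominate the Weissman estimator

Plugging $T_k$ into (1.1) does not by itself give an exact result. The threshold $X_{n-k,n}$ is correlated with $H_k$, and $H_k$ depends on the part of the tail beyond $\chi_p$. We use a separate argument, in the class $\mathcal C$.

Throughout this section $30\le k<n$ and $np\le1/2$. Put

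$$x_p=\ln\frac1p,\qquad x_0=\ln\frac{n+1}{k+1},\qquad \ell=x_p-x_0\ge\ln(2k)>4,\qquad y_p=\ln\chi_p=Q(x_p).$$

The Weissman estimator of $y_p$ is $W_k=\ln X_{n-k,n}+\ell H_k$. With $L=6\ln k$ and $t_j=3\sqrt{L/j}$, define

$$B_k^*=W_k-\frac{\ell H_k}{10k},\qquad G_k^*=\min_{9L<j\le k/2}\Big\{\ln X_{n-j,n}+\frac{\ln(j/(np))+t_j}{1-t_j}\,H_j\Big\}.$$

Here $j$ ranges over integers, and an empty minimum is $+\infty$. The bound $G_k^*$ is of the type introduced by Barlow and Proschan (1966). For an arbitrary real-valued statistic $M^*$, we estimate $\chi_p$ by $\exp(T_k^*)$, where

$$T_k^*=\Pi(M^*;B_k^*,G_k^*).$$

### 4.1 Exact behavior

Write $H=H_k$, $\tau=\tau_k$, $D=y_p-Q(\tau)$ and $R=W_k-y_p=\ell H-D$.

**Lemma 4.1.** *If $F\in\mathcal C$, $30\le k<n$ and $np\le1/2$, then*

$$\mathbb E[HR]\ge\frac{\ell}{10k}\,\mathbb EH^2\qquad\text{and}\qquad\mathbb ED_+^2\le2\ell^2\,\mathbb EH^2 .$$

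*Proof.* Let $\mu(x)$ and $\sigma^2(x)$ be the mean and the variance of $Q(x+E)-Q(x)$, and let $\eta(x)$ be its covariance with $E$. Then

$$\mu(x)=\int_0^\infty Q'(x+z)e^{-z}dz,\qquad\eta(x)=\int_0^\infty Q'(x+z)\,ze^{-z}dz .$$

We have $0\le\eta\le\sigma$ by the Cauchy–Schwarz inequality, and $\eta\le\mu$ because $Q'$ is nonincreasing. Put $m=\mathbb E\mu(\tau)$, $v=\mathrm{Var}\,\mu(\tau)$, $\bar\eta=\mathbb E\eta(\tau)$ and $\bar\sigma^2=\mathbb E\sigma^2(\tau)$. Then $\mathbb EH=m$ and $\mathrm{Var}\,H=v+\bar\sigma^2/k$.

*Step 1: reduction to an inequality that is linear in $Q$.* The function $N(x)=Q(x)+\mu(x)=\mathbb EQ(x+E)$ has derivative $\mu$. The exponential law satisfies the Poincaré inequality $\mathrm{Var}\,\phi(E)\le4\,\mathbb E\phi'(E)^2$ (Bobkov and Ledoux, 1997). Tensorizing it, and using $\sum_{i>k}i^{-2}\le1/k$, we get

$$\mathrm{Var}\,N(\tau)\le4(m^2+v)/k. \tag{4.1}$$

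Hence $|\mathrm{Cov}(\mu(\tau),N(\tau))|\le\ell v/2+2(m^2+v)/(\ell k)$. Since

$$\mathbb E[HR]=\ell\,\mathrm{Var}\,H-v+\mathrm{Cov}(\mu(\tau),N(\tau))+m\,\mathbb ER,$$

the difference $\mathbb E[HR]-\ell\,\mathbb EH^2/(10k)$ is at least

$$\frac\ell k\Big\{\Big(1-\frac1{10k}\Big)\bar\sigma^2-\Big(\frac1{10}+\frac2{\ell^2}\Big)m^2\Big\}+\Big(\frac\ell2-1-\frac2{\ell k}-\frac{\ell}{10k}\Big)v+m\,\mathbb ER .$$

The coefficient of $v$ is positive. Also

$$\Big(1-\frac1{10k}\Big)\bar\sigma^2\ge\bar\eta^2-\frac{m^2}{300}\ge2\bar\eta m-\frac{301}{300}m^2 .$$

As $301/300+1/10+1/8<5/4$, the difference is at least $mJ$, where

$$J=\mathbb ER+\frac\ell k\Big(2\bar\eta-\frac54m\Big).$$

*Step 2: $J\ge0$.* Write $Q'(x)=\pi((x,\infty])$ almost everywhere, with $\pi$ a positive measure on $(0,\infty]$. By Fubini's theorem, $J=\int J(u)\,\pi(du)$, where $J(u)$ is the value of $J$ for the function $Q(x)=\min(x,u)$. If $K$ is the d.f. of $\tau$, then for finite $u$,

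$$J(u)=(u-x_p)_++\int_0^\infty(\omega(z)-1)K(u-z)\,dz,\qquad\omega(z)=\ell e^{-z}\Big(1+\frac{2z-5/4}{k}\Big).$$

The function $\omega$ is positive and decreases from $\omega(0)>1$ to zero.

First take $u=x_p$, and put $d=x_p-\tau$. We have $\mathbb Ed\le\ell$, because $\mathbb E\tau\ge x_0$, and $\mathbb Ee^{-d}=np/k\le1/(2k)$. Since $\ell(1-e^{-d})-d\le0$ for $d\le0$,

$$\mathbb ER=\mathbb E\big[\ell(1-e^{-d_+})-d_+\big]\ge\mathbb E\big[\ell(1-e^{-d})-d\big]\ge-\frac\ell{2k}.$$

The function $t(1-\ln t)$ is concave and increasing on $(0,1]$, and $\mathbb Ee^{-d_+}\le1/60$. Thus

$$\bar\eta=1-\mathbb E\big[(1+d_+)e^{-d_+}\big]\ge1-\frac{1+\ln60}{60}>\frac78 .$$

As $m\le1$, we obtain $J(x_p)\ge0$.

For $u\ge x_p$ we have $J(u)=\mathbb E\min(\tau,u)-x_p+\int_0^\infty\omega(z)K(u-z)\,dz$. This is nondecreasing in $u$ and tends to $J(\infty)$.

For $u<x_p$ we use that $K$ is log-concave, $\tau$ being a sum of independent exponential variables. The ratio $\kappa(z)=K(u-z)/K(x_p-z)$, taken to be zero for $z\ge u$, is therefore nonincreasing. If $\omega(z^*)=1$, then $(\omega(z)-1)(\kappa(z)-\kappa(z^*))\ge0$ for all $z$. Hence $J(u)\ge\kappa(z^*)J(x_p)\ge0$. This proves the first inequality.

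*Step 3: the second inequality.* From $J\ge0$ and $\bar\eta\le m$ we get $\mathbb ED=\ell m-\mathbb ER\le\ell m(1+3/(4k))$. By (4.1), the standard deviation of $Q(\tau)=N(\tau)-\mu(\tau)$ is at most $(1+2/\sqrt k)\|H\|_2$. So

$$\|D_+\|_2\le(1.025\,\ell+1.37)\|H\|_2\le\sqrt2\,\ell\,\|H\|_2 .\qquad\square$$

**Theorem 4.2.** *For every $F\in\mathcal C$, every $30\le k<n$, every $p\le1/(2n)$ and every statistic $M^*$,*

$$\mathbb E(T_k^*-\ln\chi_p)^2\le\mathbb E(\ln\widehat\chi_{p,k}-\ln\chi_p)^2-\frac{\ell^2\,\mathbb EH_k^2}{200k^2}.$$

*Proof.* Expanding the square and applying Lemma 4.1 gives

$$\mathbb E(B_k^*-y_p)^2\le\mathbb ER^2-\ell^2\,\mathbb EH^2/(100k^2).$$

In view of (3.4), and since $36k^{-5}\le1/(200k^2)$, it remains to prove that

$$\mathbb E(y_p-G_k^*)_+^2\le12k^{-5}\ell^2\,\mathbb EH^2 . \tag{4.2}$$

We may assume $k/2>9L$, since otherwise $G_k^*=\infty$. Put $O=\sum_{i=0}^{n-1}(\tau_i-x_p)_+$. Let $\Omega$ be the event that $O\le2L+1$ and that, for all $9L<j\le k/2$,

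$$\bar E_j\ge1-\sqrt{2L/j}\qquad\text{and}\qquad x_p-\tau_j\le\ln(j/(np))+t_j .$$

Each of these conditions fails with probability at most $e^{-L}$:

- For $O$, use $\mathbb Ee^{O/2}=(1+p)^n\le e^{1/2}$.
- For $\bar E_j$, use the Chernoff bound for the lower tail of the gamma law.
- For $\tau_j$, failure requires that $je^{t_j}<n$ and that a binomial variable with mean $je^{t_j}$ be at most $j$. This has probability at most $\exp\{-j(e^{t_j}-1-t_j)\}\le e^{-L}$.

Thus $\mathbb P(\Omega^c)\le(k+1)k^{-6}\le2k^{-5}$.

We claim that $G_k^*\ge y_p$ on $\Omega$. Fix $j$ and put $d=x_p-\tau_j$. If $d\le0$, the $j$-th term is at least $Q(\tau_j)\ge y_p$. If $d>0$, the concavity and monotonicity of $Q$ give

$$H_j\ge\frac{y_p-Q(\tau_j)}{d}\cdot\frac1j\sum_{i=0}^{j-1}\min(\tau_i-\tau_j,d)\ge\frac{y_p-Q(\tau_j)}d\Big(\bar E_j-\frac Oj\Big).$$

On $\Omega$ we have $O/j\le3L/j\le\sqrt{L/j}$, so the last factor is at least $1-t_j$. The claim follows from the bound on $d$.

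Now let $j_0=\lfloor k/2\rfloor$. Always $G_k^*\ge Q(\tau_{j_0})$, so

$$\mathbb E(y_p-G_k^*)_+^2\le\mathbb E\big[(y_p-Q(\tau_{j_0}))^2;\ \tau_{j_0}<x_0\big]+\mathbb P(\Omega^c)\,(y_p-Q(x_0))^2 .$$

For $0<x\le x_0$, the ratio of the density of $\tau_{j_0}$ to that of $\tau_k$ is

$$\prod_{i=j_0+1}^k\frac{i\,(e^x-1)}{n-i}\le\prod_{i=j_0+1}^k\frac i{k+1}\le\Big(\frac34\Big)^{k/2}\le k^{-6},$$

where the middle step is the arithmetic-geometric mean inequality. The first term is therefore at most $k^{-6}\,\mathbb ED_+^2$.

The variable $e^{-\tau}$ has a log-concave density and mean $e^{-x_0}$. Hence $\mathbb P(\tau\le x_0)\ge1/e$, and $(y_p-Q(x_0))^2\le e\,\mathbb ED_+^2$. The two terms together are at most $6k^{-5}\,\mathbb ED_+^2$, and Lemma 4.1 gives (4.2). □

### 4.2 Asymptotic behavior

**Theorem 4.3.** *Let $F\in\mathcal C$ satisfy (2.2). Let $k$ be intermediate with $\lambda_n/\sqrt{\ln k}\to\infty$, and let $p=p_n\le1/(2n)$. If $M^*-y_p=o_p(\ell A_n)$, then*

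$$\mathbb P(T_k^*=M^*)\to1\qquad\text{and}\qquad\frac{\mathbb E(T_k^*-y_p)^2}{\mathbb E(W_k-y_p)^2}\to0 .$$

*Proof.* In the notation of Lemma 2.2,

$$W_k-y_p=\ell(H_k-\gamma)+\gamma(\tau_k-x_0)+r(x_p)-r(\tau_k). \tag{4.3}$$

The last three terms are $O(A_n)$ in $L^2$, and $\ell\to\infty$. Hence $(W_k-y_p)/(\ell b_n)$ and $(B_k^*-y_p)/(\ell b_n)$ both tend to one in $L^2$.

Take $0<\varepsilon<1/3$ with $\varepsilon^{-\rho}<1/4$, and let $j=\lceil\varepsilon k\rceil$. This $j$ is eventually admissible, $t_j=o(A_n)$, and $\ln(j/(np))=\ell+O(1)$. The decomposition (4.3) at level $j$ shows that the $j$-th term of $G_k^*$ is $y_p+\ell b_n(\varepsilon^{-\rho}+o_p(1))$.

The proof now ends as that of Theorem 3.3(ii), with $\ell b_n$ in place of $b_n$ and (4.2) in place of (3.6). □

By the same decomposition, the condition on $M^*$ holds for $M^*=\ln X_{n-k,n}+\ell M+O_p(A_n)$ whenever $M-\gamma=o_p(A_n)$. Under the conditions of Remark 3.4, this covers both types of quantile estimator in Beirlant *et al.* (2008).

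## 5 Limits to domination

Let $\mathcal E$ be the class of d.f.'s that are strictly Pareto above some threshold. For estimators $\widehat\gamma_n$ and a class $\mathcal D$, put

$$\mathcal R_n(\mathcal D)=\sup_{F'\in\mathcal D}\frac{\mathrm{MSE}_{F'}(\widehat\gamma_n)}{\mathrm{MSE}_{F'}(H_k)} .$$

Theorem 3.2 says that $\mathcal R_n(\mathcal P)\le1$ for $\widehat\gamma_n=T_k$. The lower bounds below use the tail replacement of Hall and Welsh (1984) and a Gaussian limit experiment, as in Drees (2001).

**Theorem 5.1.** *Let $F\in\mathcal P$ satisfy (2.2), and let $k$ be intermediate with $\lambda_n\to\lambda\in[0,\infty]$. Let $\widehat\gamma_n$ be any estimators.*

*(i) If $\lambda<\infty$ and $\sqrt k(\widehat\gamma_n-H_k)\to-\lambda/(1-\rho)$ in probability under $F$, then*

$$\liminf\mathcal R_n(\mathcal P)\ge1+\frac{\lambda^2}{\gamma^2(1-\rho)^2}.$$

*(ii) If $\lambda<\infty$ and $\sqrt k(\widehat\gamma_n-\gamma)\to0$ in probability under $F$, then $\mathcal R_n(\mathcal P)\to\infty$.*

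*(iii) If $\limsup\mathcal R_n(\mathcal E)\le1$, then $\liminf\mathrm{MSE}_F(\widehat\gamma_n)/\mathrm{MSE}_F(H_k)\ge1$.*

*Proof.* Suppose first that $\lambda<\infty$. Put $x_n=\ln(n/k)$, $y_n=Q(x_n)$ and $\gamma_n=\gamma+\theta/\sqrt k$ for real $\theta$. For large $n$, define $F_{n,\theta}\in\mathcal E$ by

$$Q_{n,\theta}(x)=Q(\min(x,x_n))+\gamma_n(x-x_n)_+ .$$

At $y_n$, the density of $\ln X$ jumps from at most $k/(n\gamma)$ to $k/(n\gamma_n)$. Hence $F_{n,\theta}\in\mathcal P$ for $\theta\le0$. Under $F_{n,\theta}$,

$$|H_k-\gamma_n\bar E_k|\le|r(\tau_k)-r(x_n)|+|\theta|\,|\tau_k-x_n|/\sqrt k .$$

By Lemma 2.2 this is $o(k^{-1/2})$ in $L^2$. So $\sqrt k(H_k-\gamma_n)$ is asymptotically $N(0,\gamma^2)$, and $k\,\mathrm{MSE}(H_k)\to\gamma^2$.

We next show that these models are contiguous to $F$. With $g$ as in Lemma 2.1, put $\bar g(y)=\mathbb E\,g(y+\gamma E)=e^{y/\gamma}\,\mathbb P(\ln X>y)/\gamma$. Then $\bar g(Q(x))=Ce^{-r(x)/\gamma}$ for a constant $C$, so $g$ increases to $C$. Since $Q(x_n-1)\le y_n-\gamma$,

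$$(1-e^{-1})\{C-g(y_n)\}\le C-\bar g(Q(x_n-1))=O(A_n).$$

On the logarithmic scale, the density ratio of $F$ to $F_{n,0}$ equals one below $y_n$. Above $y_n$ it equals $g(y)/\bar g(y_n)=1+O(A_n)$, uniformly in $y$. Both chi-square divergences are thus $O(kA_n^2/n)=O(1/n)$, and the laws of the two samples are mutually contiguous.

Under $F_{n,0}$, a Taylor expansion shows that the log-likelihood ratio of $F_{n,\theta}$ to $F_{n,0}$ is

$$\frac{\theta\xi_n}{\gamma^2}-\frac{\theta^2}{2\gamma^2}+o_p(1),\qquad\xi_n=\frac1{\sqrt k}\sum_{\ln X_i>y_n}(\ln X_i-y_n-\gamma)\xrightarrow{d}N(0,\gamma^2).$$

Hence, for each fixed $\theta$, the sample laws under $F_{n,\theta}$ and under $F$ are mutually contiguous.

In case (i), $\sqrt k(\widehat\gamma_n-\gamma)$ tends to $N(-\lambda/(1-\rho),\gamma^2)$ under $F_{n,0}$, and Fatou's lemma gives the result.

In case (ii), $\sqrt k(\widehat\gamma_n-\gamma_n)\to-\theta$ under $F_{n,\theta}$. So $\liminf\mathcal R_n(\mathcal P)\ge\theta^2/\gamma^2$ for every $\theta<0$.

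In case (iii), $(\sqrt k(\widehat\gamma_n-\gamma),\xi_n)$ is tight under $F_{n,0}$. Let $(\zeta,\xi)$ be a limit along a subsequence. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit under $F_{n,\theta}$ is obtained by tilting with $\exp\{\theta\xi/\gamma^2-\theta^2/(2\gamma^2)\}$. In this family $\xi\sim N(\theta,\gamma^2)$ is sufficient, and Fatou's lemma gives $\mathbb E_\theta(\zeta-\theta)^2\le\gamma^2$ for all real $\theta$.

A normal observation is admissible for its mean under squared error (Blyth, 1951). Conditioning on $\xi$ and using the strict convexity of the loss, we conclude that $\zeta=\xi$ almost surely. The same argument applies to $H_k$. Thus $\sqrt k(\widehat\gamma_n-H_k)\to0$ in probability under $F_{n,0}$, and hence under $F$. Lemma 2.2 and Fatou's lemma give (iii) for finite $\lambda$.

Finally, let $\lambda=\infty$. Put $x'=2\ln n$, and define $F_n\in\mathcal E$ by

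$$Q_n(x)=Q(\min(x,x'))+(\gamma+b_n)(x-x')_+ .$$

Samples from $F$ and $F_n$ built from the same $E_i$ coincide with probability at least $1-1/n$. Their Hill estimators differ by at most $2r(x')+2b_n(\tau_0-x')_+$, which is $o(b_n)$ in $L^2$. The tail index of $F_n$ is $\gamma+b_n$, so Lemma 2.2 gives $\mathrm{MSE}_{F_n}(H_k)=o(b_n^2)$. The hypothesis of (iii) then forces $(\widehat\gamma_n-\gamma)/b_n\to1$ in probability under $F_n$, and hence under $F$. Fatou's lemma completes the proof. □

Part (i) applies to the estimators (3.7). They lose, somewhere in $\mathcal P$, at least the factor that their limit law gains at $F$, so they must be modified if domination is wanted. Part (ii) shows that the condition $\lambda_n\to\infty$ in Theorem 3.3(ii) cannot be relaxed for any dominating estimator. Part (iii) shows that some constraint linking the tail to the rest of the distribution is needed.

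## 6 Some general comments

1. The classes $\mathcal P$ and $\mathcal C$ force the bias of $H_k$ to be nonnegative. Models with $\beta<0$ are not covered.
2. The comparisons are made at the same non-random level $k$. This includes the unknown level that minimizes the MSE of the classical estimator (in section 4, if it is at least 30), but not a level selected from the data.
3. The constants are conservative. In small samples the gain comes mainly from $B_k$ and $B_k^*$. In particular, $M^*$ has no influence on $T_k^*$ unless $k$ exceeds about 700.
4. The quantile results are less complete than those for the tail index. We have not obtained an exactly dominating quantile estimator with a first order gain when $\lambda_n=O(\sqrt{\ln k})$, nor a domination result for $np>1/2$.
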